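# REMAINDER TERMS FOR EMPIRICAL DISCREPANCIES AND COMBINATORIAL ENTROPIES

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\dots$ be i.i.d. and let $S$ be a class of sets satisfying standard measurability assumptions. Write $k_n$ for the size of the largest shattered subsample, $\Delta_n$ for the number of traces, and $D_n^*$ for the two-sample discrepancy. After division by $n$, the quantities $k_n$, $\log_2\Delta_n$ and $D_n^*$ have a common limit $K$. We compare the speeds at which this limit is approached, whatever the value of $K$. For $0<\alpha<1$, the expected remainders of $k_n$ and $\log_2\Delta_n$ are $O(n^\alpha)$, or $o(n^\alpha)$, together, and the best constants in this comparison are found. For $\alpha>1/2$ the comparison extends to $D_n^*$ and holds almost surely. The one-sample discrepancy can then be included when $K=0$, but not in general. The concave rates at which these equivalences hold for every class and distribution are determined exactly.

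*Key words and phrases.* Empirical distribution, subadditive processes, entropy, shattered sets, rates of convergence.

## 1. Introduction

The subadditive ergodic theorem produces a limit but gives no information on how fast it is reached. Steele [15] attached three subadditive processes to a class of sets and showed that, under independent sampling, their time constants vanish together. Our object is to prove a corresponding theorem for the remainders left when the linear terms are subtracted.

Throughout, $X_1,X_2,\dots$ are i.i.d. with distribution $F$ on a measurable space, and $S$ is a nonempty class of measurable sets. The one-sample and two-sample discrepancies are

$$D_n=\sup_{A\in S}\Big|\sum_{i=1}^n1_A(X_i)-nF(A)\Big|,\qquad D_n^*=\sup_{A\in S}\Big|\sum_{i=1}^n\big(1_A(X_{2i-1})-1_A(X_{2i})\big)\Big|.$$

We assume that for each $n$ and $J\subset[n]=\{1,\dots,n\}$, the set of $(x_1,\dots,x_n)$ such that $J=\{i:x_i\in A\}$ for some $A\in S$ is measurable. Wherever $D_n$ occurs we also assume that it is measurable. Both assumptions hold for countable $S$.

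The main result is Theorem 4.2. It compares the remainders of the two combinatorial processes at every power rate $n^\alpha$, $0<\alpha\le1$, and compares them with the remainder of $D_n^*$ when $\alpha>1/2$. The class need not satisfy the uniform law of large numbers. Steele's equivalence follows from the case $\alpha=1$.

The second section reviews earlier work and defines the remainders. The third proves two inequalities on the discrete cube, from which the fourth derives the main theorem. The fifth shows that the constants relating the two combinatorial remainders are optimal and that the conditions on the rate are necessary. The last specializes to convex sets and lower layers.

## 2. Steele's theorem

Let $\Delta_n$ be the number of sets $A\cap\{X_1,\dots,X_n\}$ with $A\in S$. A finite set is *shattered* if each of its subsets is its intersection with a member of $S$. Let $k_n$ be the largest size of a shattered subset of $\{X_1,\dots,X_n\}$. Theorem 4.2 of [15], which builds on Vapnik and Chervonenkis [18], gives the following.

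*The sequences $D_n/n$, $n^{-1}\log\Delta_n$ and $k_n/n$ converge almost surely and in mean to constants $D$, $V$ and $K$. If one of these constants is zero, so are the others.*

Steele proves the existence of the limits for stationary ergodic sequences. For later work on such sequences see Adams and Nobel [1]. We consider only independent sampling.

The case $K>0$ is well understood to first order. For nonatomic $F$, Talagrand [16] showed that there is then a set of positive measure almost all of whose finite samples are shattered. Chervonenkis [7] proves that such a set exists with measure $V/\log2$, which gives $V=K\log2$. We recover the first-order statements below and claim no novelty for them.

For $K=0$ there are finer results. Giné and Zinn [9] and Talagrand [17] showed that, for a pregaussian class, the central limit theorem is equivalent to $\log\Delta_n=o(\sqrt n)$ in probability, and also to $k_n=o(\sqrt n)$ in probability. The paper [17] is the closest to ours. It compares several measures of the size of a class and obtains rates in the law of large numbers. Order-of-magnitude comparisons for $K=0$ belong to that line of work and to chaining with Haussler's packing bound [10]. What we add is the comparison of remainders for arbitrary $K$, the optimal constants for the two entropies, and the exact range of admissible rates.

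Define

$$\kappa_n=Ek_n-Kn,\qquad \eta_n=E\log_2\Delta_n-Kn,\qquad \delta_n=ED_n^*-Kn,\tag{2.1}$$

with $\kappa_0=\eta_0=0$. Since $Ek_n$ is subadditive, $\kappa_n\ge0$ and $\kappa_n=o(n)$. When $K>0$, an estimate that loses a constant factor has an error of order $n$ and says nothing about (2.1). We therefore need inequalities that lose nothing on a shattered set.

## 3. Two inequalities on the cube

Let $T\subset\{-1,1\}^n$ be nonempty, and let $T_J$ be its projection on the coordinates in $J$. Say that $T$ shatters $J$ if $T_J=\{-1,1\}^J$, and let $\dim T$ be the largest size of such a $J$. Let $W_p\subset[n]$ contain each index independently with probability $p$, and let $\sigma$ be uniform on $\{-1,1\}^n$. Put

$$r(p)=E\dim T_{W_p},\qquad \ell(p)=E\log_2|T_{W_p}|,\qquad R(T)=E\max_{y\in T}\langle\sigma,y\rangle .$$

For a subcube of dimension $m$ we have $r(p)=\ell(p)=mp$ and $R(T)=m$. Both theorems of this section are equalities in that case.

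**THEOREM 3.1.** *For every nonempty $T$,*

$$\log|T|\le\int_0^{1/2}\frac{r(p)}{p(1-p)}\,dp.\tag{3.1}$$

**PROOF.** Let $\mathcal D$ be the family of sets shattered by $T$. It contains $\emptyset$ and is closed under taking subsets. Pajor's lemma [14] states that $|T|\le|\mathcal D|$.

For $0<x\le1$ put $\Phi(x)=\sum_{J\in\mathcal D}x^{|J|}$. Let $Q$ equal $J\in\mathcal D$ with probability $x^{|J|}/\Phi(x)$, so that $E|Q|=x\Phi'(x)/\Phi(x)$. The map $J\mapsto J\setminus\{i\}$ injects the members of $\mathcal D$ containing $i$ into those not containing $i$. It preserves $J\cap[i-1]$ and divides the weight by $x$. Hence

$$P(i\in Q\mid Q\cap[i-1])\le p:=x/(1+x).$$

Generating the coordinates in order from independent uniform variables, we can arrange that $Q\subset W_p$. Since $Q$ is shattered, $E|Q|\le r(p)$. Now integrate $\Phi'/\Phi$ over $(0,1)$, using $\Phi(0)=1$ and $dx/x=dp/(p(1-p))$. ∎

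Domination by independent percolation and integration of the mean size are familiar devices for the hard-core model [3, 8].

Let $h(x)=-x\log x-(1-x)\log(1-x)$. Direct integration gives

$$h\big(\min(x,\tfrac12)\big)=\int_0^{1/2}\frac{\min(p,x)}{p(1-p)}\,dp,\qquad x\ge0.\tag{3.2}$$

As $r(p)\le\min(np,\dim T)$, Theorem 3.1 contains the entropy form of Sauer's lemma used in [15].

**THEOREM 3.2.** *For every nonempty $T$,*

$$\dim T\le R(T)\le\int_0^{1/4}\ell(p)\,p^{-3/2}\,dp.\tag{3.3}$$

The proof follows conditional covariances as random coordinates are revealed, an idea that appears in Montanari [13]. Information-theoretic treatments of Gaussian and Bernoulli widths are given by Zadik [19] and by Liu and Zadik [12]. To make the bound exact on subcubes, we reveal the coordinates through a noisy channel, which lets us absorb the error term in Step 3 below.

We write $H$ and $I$ for Shannon entropy and mutual information, with natural logarithms. Put

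$$\psi(x)=\log2-h\Big(\frac{1+x}2\Big)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad|x|\le1 .$$

Fix $\theta\in(0,1)$ with $\psi(\theta)=\frac12\log2$. Since $h(1/10)<\frac12\log2$, we have $\theta<4/5$. A *sign* is a random variable with values in $\{-1,1\}$.

**LEMMA 3.3.** *Let $Y$ and $\zeta$ be independent signs with $E\zeta=\theta$, and let $Z=Y\zeta$. Then*

$$\tfrac12(\log2)\operatorname{Var}Y\le I(Y;Z)\le\tfrac12\min\big(\operatorname{Var}Y,\,H(Y)\big).$$

**PROOF.** With $y=EY$,

$$I(Y;Z)=\psi(\theta)-\psi(\theta y)=\sum_{k\ge1}\frac{\theta^{2k}(1-y^{2k})}{2k(2k-1)} .$$

The two variance bounds follow from $1-y^2\le1-y^{2k}\le k(1-y^2)$ and $\frac\theta2\operatorname{artanh}\theta\le\frac25\log3<\frac12$.

Next, $\frac12H(Y)-I(Y;Z)=\sum_kb_ky^{2k}$, where $b_k=(\theta^{2k}-\frac12)/(2k(2k-1))$. The $b_k$ sum to zero, and for some $m$ they are nonnegative for $k<m$ and nonpositive for $k\ge m$. Thus $\sum b_ky^{2k}\ge y^{2m}\sum b_k=0$. ∎

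**LEMMA 3.4.** *For any two signs $\xi$ and $Y$, the number $e=\operatorname{Var}Y-\operatorname{Cov}(\xi,Y)$ is nonnegative, and*

$$E\operatorname{Var}(Y\mid\xi)\le4e+(E\xi)^2 .$$

**PROOF.** Let $a,b,c,d$ be the probabilities that $(\xi,Y)$ equals $(1,1)$, $(1,-1)$, $(-1,1)$, $(-1,-1)$. Then $e=4(ab+cd+2bc)$, and

$$\big(1-(E\xi)^2\big)E\operatorname{Var}(Y\mid\xi)=16\big(ab(c+d)+cd(a+b)\big)\le4e .$$

Since $E\operatorname{Var}(Y\mid\xi)\le1$, the lemma follows. ∎

**PROOF OF THEOREM 3.2.** For the lower bound, take a largest shattered set $J$ and choose $y\in T$, as a function of $\sigma_J$ alone, agreeing with $\sigma$ on $J$. Then $E\langle\sigma,y\rangle=|J|$.

For the upper bound, let $Y=Y(\sigma)\in T$ maximize $\langle\sigma,y\rangle$. Let $\zeta_i$ be independent signs of mean $\theta$, independent of $\sigma$, and put $Z_i=Y_i\zeta_i$. Let $\mathcal G_J$ be the $\sigma$-field generated by $(\sigma_j,Z_j)$, $j\in J$. For $i\notin J$ define

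$$u_i(J)=E\big[E(\sigma_i\mid\mathcal G_J)^2\big],\quad v_i(J)=E\operatorname{Var}(Y_i\mid\mathcal G_J),\quad c_i(J)=E\operatorname{Cov}(\sigma_i,Y_i\mid\mathcal G_J).$$

Put $u(p)=\sum_iEu_i(W_p\setminus\{i\})$, and define $v(p)$ and $c(p)$ in the same way. These are polynomials in $p$, with $u(0)=0$ and $c(0)=R(T)$. By Lemma 3.4, $e(p):=v(p)-c(p)\ge0$.

We shall twice use the following identity, valid for any set function $G$:

$$\frac d{dp}EG(W_p)=\sum_iE\big[G(W_p\cup\{i\})-G(W_p\setminus\{i\})\big].\tag{3.4}$$

*Step 1: martingale increments.* Let $J\subset J'$ and $i\notin J'$. Let $M$ and $N$ be the increments of the conditional means of $\sigma_i$ and $Y_i$ from $\mathcal G_J$ to $\mathcal G_{J'}$. Then

$$u_i(J')-u_i(J)=EM^2,\quad v_i(J)-v_i(J')=EN^2,\quad c_i(J)-c_i(J')=EMN .$$

Use $MN\le\lambda N^2+M^2/(4\lambda)$, couple $W_p\subset W_{p'}$, and let $p'\downarrow p$. This gives

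$$-c'(p)\le-\lambda v'(p)+\frac{u'(p)}{4\lambda}\qquad\text{for every }\lambda>0.\tag{3.5}$$

*Step 2: a bound for $u$.* Let $G(J)=|J^c|\log2-H(\sigma_{J^c}\mid\mathcal G_J)$, so that $G(\emptyset)=0$. Since $\psi(x)\ge x^2/2$,

$$\log2-H(\sigma_i\mid\mathcal G_J)\ge\tfrac12u_i(J),\qquad i\notin J.\tag{3.6}$$

By subadditivity of entropy, $G(J)\ge\frac12\sum_{i\notin J}u_i(J)$. Hence $EG(W_p)\ge\frac12(1-p)u(p)$.

For $i\notin J$ put $L=J^c\setminus\{i\}$. The chain rule gives

$$G(J\cup\{i\})-G(J)=H(\sigma_i\mid\mathcal G_J)-\log2+I(\sigma_L;Z_i\mid\mathcal G_J,\sigma_i).$$

Because $\zeta_i$ is independent of $(\sigma,\mathcal G_J)$, the last term is at most $I(Y_i;Z_i\mid\mathcal G_J,\sigma_i)$. By Lemmas 3.3 and 3.4, applied conditionally, this is at most

$$\tfrac12E\operatorname{Var}(Y_i\mid\mathcal G_J,\sigma_i)\le2\big(v_i(J)-c_i(J)\big)+\tfrac12u_i(J).$$

By (3.6), the increment of $G$ is therefore at most $2(v_i(J)-c_i(J))$. Now (3.4) yields

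$$u(p)\le\frac4{1-p}\int_0^pe(t)\,dt.\tag{3.7}$$

*Step 3: integration.* Take $\lambda=\lambda(p)=\sqrt{2p}$, and let unmarked integrals run over $(0,\frac12)$. By (3.5),

$$c(0)=\int(1-\lambda)(-c')+\int\lambda'c\le\int\lambda(1-\lambda)(-v')+\int\frac{1-\lambda}{4\lambda}u'+\int\lambda'(v-e).$$

Integrate the first two terms on the right by parts. The boundary terms vanish, since $\lambda(0)=0$, $\lambda(\frac12)=1$ and $u(p)=O(p)$. Thus

$$c(0)\le\int2(1-\lambda)\lambda'v+\int\frac{u(p)}{8\sqrt2\,p^{3/2}}\,dp-\int\frac{e(p)}{\sqrt{2p}}\,dp.\tag{3.8}$$

On $(0,\frac12)$ we have $(1-p)^{-1}\le1+2p$, and

$$\int_t^{1/2}(1+2p)p^{-3/2}\,dp=\frac2{\sqrt t}-4\sqrt t\le\frac2{\sqrt t}.$$

By (3.7) and Fubini's theorem, the second integral in (3.8) is at most the third. Therefore

$$R(T)\le\int\big(\sqrt{2/p}-2\big)v(p)\,dp.\tag{3.9}$$

*Step 4: from variance to counting.* Let $m(p)$ be the average of $I(Y;Z_J)$ over $J=W_p$. For $i\notin J$, Lemma 3.3 gives

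$$I(Y;Z_i\mid Z_J)=I(Y_i;Z_i\mid Z_J)\ge\tfrac12(\log2)E\operatorname{Var}(Y_i\mid Z_J)\ge\tfrac12(\log2)v_i(J).$$

So $m'\ge\frac12(\log2)v$ by (3.4). Insert this in (3.9) and integrate by parts, using $m(0)=0$:

$$R(T)\le\frac{\sqrt2}{\log2}\int m(p)\,p^{-3/2}\,dp.\tag{3.10}$$

We finish with the channel comparison argument of Körner and Marton [11]. Let $Z_i'$ equal $Y_i$ or $0$ according to an independent fair coin. Replace the $Z_i$, $i\in J$, by the $Z_i'$ one at a time. If $U$ denotes the other current outputs, Lemma 3.3 gives

$$I(Y;Z_i\mid U)\le\tfrac12H(Y_i\mid U)=I(Y;Z_i'\mid U).$$

No replacement decreases the information about $Y$, and so

$$I(Y;Z_J)\le I(Y;Z_J')\le E\log|T_{J\cap W_{1/2}}| .$$

Hence $m(p)\le(\log2)\,\ell(p/2)$. Substituting in (3.10) proves (3.3). ∎

## 4. Three remainders

We first apply these inequalities to the sample. Let $B_{n,p}$ be a binomial variable with parameters $n$ and $p$.

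**THEOREM 4.1.** *For every $n\ge1$,*

$$\kappa_n\le\eta_n\le\frac1{\log2}\int_0^{1/2}E\kappa_{B_{n,p}}\,\frac{dp}{p(1-p)},\tag{4.1}$$

$$\tfrac12\kappa_{2n}-3\sqrt n\le\delta_n\le\tfrac12\int_0^{1/4}E\eta_{B_{2n,p}}\,p^{-3/2}\,dp+3\sqrt n.\tag{4.2}$$

**PROOF.** Let $T^n$ be the set of vectors $(2\cdot1_A(X_i)-1)_{i\le n}$, $A\in S$. Then $|T^n|=\Delta_n$ and $\dim T^n=k_n$. Since the sample is i.i.d.,

$$Er(p)=Knp+E\kappa_{B_{n,p}},\qquad E\ell(p)=Knp+E\eta_{B_{n,p}} .$$

Take expectations in $2^{k_n}\le\Delta_n$ and in (3.1). The linear terms cancel exactly, leaving (4.1).

In the same way, (3.3) applied to $T^{2n}$ gives (4.2), once we show that

$$\big|ED_n^*-\tfrac12ER(T^{2n})\big|\le3\sqrt n.\tag{4.3}$$

Put

$$\phi(m)=E\sup_{A\in S}\Big(\sum_{i\le m}1_A(X_i)-\sum_{m<i\le2n}1_A(X_i)\Big).$$

By exchangeability, $\frac12ER(T^{2n})=E\phi(B_{2n,1/2})$. Since $|\phi(m+1)-\phi(m)|\le2$, this is within $2\sqrt{n/2}$ of $\phi(n)$.

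Also $D_n^*=\max(U,U')$, where $U$ and $U'$ are the two one-sided suprema. Each has mean $\phi(n)$. Each has variance at most $n/2$, by the bounded differences form of the Efron–Stein inequality [6]. Hence

$$0\le ED_n^*-\phi(n)=\tfrac12E|U-U'|\le\sqrt{n/2},$$

and (4.3) follows. ∎

A *rate* is an unbounded concave function $a$ on $[0,\infty)$ with $a(t)=t$ on $[0,1]$. It is necessarily nondecreasing. The basic example is $\min(t,t^\alpha)$, $0<\alpha\le1$. Given a rate and a sequence $f$, write

$$\|f\|=\limsup_{n\to\infty}|f_n|/a(n)\in[0,\infty].$$

For $\beta\in\{0,\frac12\}$ and a function $g\ge0$, put $L_\beta g(t)=\int_0^1g(tp)\,p^{-1-\beta}\,dp$. We use the condition

$$\sup_{n\ge1}L_\beta a(n)/a(n)<\infty,\tag{$C_\beta$}$$

which is of the type studied by Bari and Stechkin [2]. Clearly $(C_{1/2})$ implies $(C_0)$. Finally let

$$\gamma(\alpha)=\frac1{\log2}\int_0^{1/2}\frac{p^{\alpha-1}}{1-p}\,dp,\qquad\text{so that }\gamma(1)=1 .$$

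**THEOREM 4.2.** *Let the $X_i$ be i.i.d., and let $a$ be a rate. Below, $C$ is a finite constant depending only on $a$.*

(i) *Under $(C_0)$ we have $\|\kappa\|\le\|\eta\|\le C\|\kappa\|$. If $a$ is regularly varying of index $\alpha\in(0,1]$, then $(C_0)$ holds and*

$$\|\kappa\|\le\|\eta\|\le\gamma(\alpha)\|\kappa\|.\tag{4.4}$$

(ii) *Under $(C_{1/2})$ we have $\frac12\|\kappa\|\le\|\delta\|\le C\|\eta\|$. If $a$ is regularly varying of index $\alpha\in(\frac12,1]$, then $(C_{1/2})$ holds and*

$$2^{\alpha-1}\|\kappa\|\le\|\delta\|\le\frac{2^{1-\alpha}}{2\alpha-1}\|\eta\|.\tag{4.5}$$

(iii) *Under $(C_{1/2})$, almost surely,*

$$\|k_n-Kn\|=\|\kappa\|,\qquad\|\log_2\Delta_n-Kn\|=\|\eta\|,\qquad\|D_n^*-Kn\|=\|\delta\| .$$

*If $K=0$, the first two equalities require only $(C_0)$.*

(iv) *If $K=0$ and $(C_{1/2})$ holds, then $\|D_n\|$ is almost surely a constant between $\frac12\|\delta\|$ and $\|\delta\|$.*

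*In particular, under $(C_{1/2})$, if one of the three remainders in* (iii) *is almost surely $o(a(n))$, then all three are. The same holds for $O(a(n))$.*

The passage from Theorem 4.1 to Theorem 4.2 uses the following lemma.

**LEMMA 4.3.** *Let $a$ satisfy $(C_\beta)$. Then $a(t)\ge\varepsilon t^{\beta+\varepsilon}$ for some $\varepsilon>0$ and all $t\ge1$. If $p^{1+\beta}w(p)$ is measurable, nonnegative and bounded on $(0,1)$, and if $f_m\ge0$ and $f_0=0$, then*

$$\Big\|\int_0^1Ef_{B_{n,p}}\,w(p)\,dp\Big\|\le\|f\|\,\limsup_n\int_0^1\frac{a(np)}{a(n)}\,w(p)\,dp\tag{4.6}$$

*whenever $\|f\|<\infty$. A regularly varying rate of index $\alpha>\beta$ satisfies $(C_\beta)$, and for such a rate the last integral tends to $\int_0^1p^\alpha w(p)\,dp$.*

**PROOF.** Put $A(t)=\int_0^ta(s)s^{-1-\beta}\,ds$, so that $L_\beta a(t)=t^\beta A(t)$. Since $a(2t)\le2a(t)$, condition $(C_\beta)$ extends to real $t\ge1$. It then reads $A(t)\le CtA'(t)$. Thus $A(t)\ge A(1)t^{1/C}$, and $a(t)\ge t^\beta A(t)/C$ gives the first assertion.

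If $b>\|f\|$, there is an $M$ such that $f_m\le b\,a(m)+M\min(m,1)$ for all $m$. By Jensen's inequality,

$$Ef_{B_{n,p}}\le b\,a(np)+M\min(np,1).$$

The integral of the last term against $w$ is $O(n^\beta\log n)=o(a(n))$. Letting $b\downarrow\|f\|$ proves (4.6).

In the regularly varying case, Karamata's theorem [4] gives $L_\beta a(n)/a(n)\to1/(\alpha-\beta)$. The functions $a(np)p^{-1-\beta}/a(n)$ therefore converge to $p^{\alpha-1-\beta}$ pointwise, with convergence of their integrals. By Scheffé's lemma they converge in $L^1(0,1)$, which proves the last assertion. ∎

**PROOF OF THEOREM 4.2.** Part (i) follows from (4.1) and Lemma 4.3 with $\beta=0$.

For (ii), the lemma shows that $\sqrt n=o(a(n))$, so the error terms in (4.2) are negligible. Since $|\kappa_{n+1}-\kappa_n|\le1$ and $a(n+1)/a(n)\to1$, we have $\limsup\kappa_{2n}/a(2n)=\|\kappa\|$. The general bounds now follow from (4.2), (4.6) and $a(n)\le a(2n)\le2a(n)$. In the regularly varying case $a(2n)/a(n)\to2^\alpha$, and (4.5) follows because

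$$2^{\alpha-1}\int_0^{1/4}p^{\alpha-3/2}\,dp=\frac{2^{1-\alpha}}{2\alpha-1}.$$

Changing one observation changes each of $k_n$, $\log_2\Delta_n$, $D_n^*$ and $D_n$ by at most one. By the bounded differences inequality [6] and the Borel–Cantelli lemma, each differs from its mean by $O(\sqrt{n\log n})$ almost surely. Under $(C_{1/2})$ this is $o(a(n))$, which proves the first sentence of (iii).

For the second sentence, let $Z_n$ be $k_n$ or $\log_2\Delta_n$. Boucheron, Lugosi and Massart [5] proved that

$$P(|Z_n-EZ_n|\ge t)\le2\exp\Big(-\frac{t^2}{2EZ_n+2t/3}\Big).$$

For $t=\varepsilon(EZ_n+a(n))$ with $0<\varepsilon<1$, the right side is at most $2\exp(-\varepsilon^2a(n)/3)$. This is summable under $(C_0)$. Hence $Z_n-EZ_n=o(EZ_n+a(n))$ almost surely, and $\|Z_n\|=\|EZ_n\|$.

Finally, Jensen's inequality and the triangle inequality give

$$ED_n\le ED_n^*\le2ED_n.\tag{4.7}$$

Together with the concentration of $D_n$, this proves (iv). ∎

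For $a(t)=t$ we have $\|\kappa\|=0$. The theorem and (4.7) then give $V=K\log2$, $D_n^*/n\to K$ almost surely, and $K/2\le D\le K$. These statements contain Steele's equivalence.

At index one all the constants in (4.4) and (4.5) equal one, so slow remainders agree asymptotically.

**COROLLARY 4.4.** *If $\kappa_n\sim a(n)$ for a regularly varying rate of index one, then almost surely*

$$k_n-Kn\sim\log_2\Delta_n-Kn\sim D_n^*-Kn\sim a(n).$$

**PROOF.** The upper limits of $\eta_n/a(n)$ and $\delta_n/a(n)$ are at most one by (4.4) and (4.5). The lower limits are at least one by the left sides of (4.1) and (4.2). The deviations from the means are $o(a(n))$ almost surely, as above. ∎

For example, if $Ek_n=Kn+(1+o(1))\,n/\log n$, the same expansion holds almost surely for $\log_2\Delta_n$ and for $D_n^*$.

## 5. The sharpness of the comparison

**THEOREM 5.1.** (i) *Let $0<\alpha<1$ and $a(t)=\min(t,t^\alpha)$. Each inequality in* (4.4) *is an equality for some $(F,S)$ with $0<\|\kappa\|<\infty$. If $\alpha>\frac12$, there is also a pair with $0<\|\eta\|<\infty$ and $\|\delta\|\ge\|\eta\|/(16(2\alpha-1))$.*

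(ii) *If a rate fails $(C_0)$, some $(F,S)$ has $\|\kappa\|=0$ and $\|\eta\|=\infty$.*

(iii) *If a rate fails $(C_{1/2})$, some $(F,S)$ has $\|\kappa\|=\|\eta\|=0$ and $\|\delta\|=\infty$.*

Thus $(C_0)$ is necessary and sufficient for $\|\kappa\|$ and $\|\eta\|$ always to vanish together, and $(C_{1/2})$ is necessary and sufficient for all three to do so. The upper constant in (4.5) has the right order throughout $\frac12<\alpha<1$. We have not determined the best constants in (4.5) in that range.

Two models supply the examples. Both are built from positive masses $p_j$, $j\ge1$, with $\sum p_j\le\frac12$. Put

$$f(t)=\sum_j\min(tp_j,1).$$

*Model A.* Let $F$ be uniform on $[0,1]$, let $I_j$ be disjoint intervals of lengths $p_j$, and let $d_j$ be positive integers. The class $S$ consists of the finite subsets of $\bigcup I_j$ having at most $d_j$ points in each $I_j$. If $N_j$ counts the observations in $I_j$, then almost surely

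$$k_n=\sum_j\min(N_j,d_j),\qquad\Delta_n=\prod_j\sum_{i\le d_j}\binom{N_j}i .$$

By dominated convergence, $K=0$.

Suppose that all $d_j=1$, and write $x_j=np_j$. Since $E(1+N_j)^{-1}\le1/x_j$, Jensen's inequality gives $E\log(1+N_j)\ge\log^+x_j$. Also $P(N_j\ge1)\ge(1-e^{-1})\min(x_j,1)$. As $L_0f(n)=\sum_j(\min(x_j,1)+\log^+x_j)$, there is an absolute constant $c_0>0$ such that

$$\kappa_n\le f(n),\qquad\eta_n\ge c_0L_0f(n).\tag{5.1}$$

*Model B.* Let $F$ give mass $p_j$ to the positive integer $j$ and the remaining mass to $0$. Let $S$ consist of the finite sets of positive integers, and let $N_j$ count the observations equal to $j$. Both $k_n$ and $\log_2\Delta_n$ equal the number of $j$ with $N_j>0$. Thus $K=0$ and

$$(1-e^{-1})f(n)\le\kappa_n=\eta_n\le f(n).\tag{5.2}$$

The variance $\tau$ of $N_j$ is at least $x_j/2$, and its fourth central moment is at most $\tau+3\tau^2$. Hölder's inequality gives

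$$E(N_j-x_j)^+\ge\frac{\tau}{2\sqrt{1+3\tau}}\ge\tfrac18\min(x_j,\sqrt{x_j}).\tag{5.3}$$

Now $D_n\ge\sum_j(N_j-x_j)^+$ and $\int_0^1\min(xp,1)p^{-3/2}\,dp\le4\min(x,\sqrt x)$. With (4.7) we obtain

$$\delta_n\ge ED_n\ge\tfrac1{32}L_{1/2}f(n).\tag{5.4}$$

**LEMMA 5.2.** *If a rate $a$ fails $(C_\beta)$, the masses can be chosen so that $\|f\|=0$ and $\|L_\beta f\|=\infty$.*

**PROOF.** Suppose first that $\beta=\frac12$ and $\int_1^\infty a(t)t^{-3/2}\,dt<\infty$. Then $a(n)=o(\sqrt n)$, and a single mass $\frac12$ suffices.

In every other case, with $a_0(t)=\min(t,1)$,

$$\frac{L_\beta a(m)}{L_\beta a_0(m)}=\frac{\int_0^ma(t)t^{-1-\beta}\,dt}{\int_0^ma_0(t)t^{-1-\beta}\,dt}\to\infty.\tag{5.5}$$

For each integer $m\ge1$, concavity gives $a(t\wedge m)=\int\min(t,s)\,\mu(ds)$ for a probability measure $\mu$ on $[1,m]$. Let $\pi:(0,\infty)\to[0,1]$ be the nonincreasing rearrangement of $1/s$ under the finite measure $s\,\mu(ds)$. Then

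$$a(t\wedge m)=\int_0^\infty\min(t\pi(x),1)\,dx .$$

For $\varepsilon>0$ put $g_{\varepsilon,m}(t)=\sum_{j\ge1}\min(t\pi(j/\varepsilon),1)$. Comparing the sum with the integral gives

$$\varepsilon a(t\wedge m)-a_0(t)\le g_{\varepsilon,m}(t)\le\varepsilon a(t\wedge m).\tag{5.6}$$

At $t=1$ this shows that the masses $\pi(j/\varepsilon)$ sum to at most $\varepsilon$.

Let $\varepsilon_i=2^{-i-1}$, $i\ge1$. By (5.5), (5.6) and the failure of $(C_\beta)$, we can choose $m_i\uparrow\infty$ with $L_\beta g_{\varepsilon_i,m_i}(m_i)\ge i\,a(m_i)$. Pool all the corresponding positive masses. Their sum is at most $\frac12$, and $f=\sum_ig_{\varepsilon_i,m_i}$ satisfies $\|L_\beta f\|=\infty$. Finally,

$$f(t)/a(t)\le\sum_i\varepsilon_i\,a(t\wedge m_i)/a(t)\to0$$

by dominated convergence. ∎

**PROOF OF THEOREM 5.1.** Parts (ii) and (iii) follow from Lemma 5.2 with (5.1), (5.2) and (5.4).

For (i), first use Model B with $p_j=bj^{-1/\alpha}$ and $b$ small. Then $f(t)\sim b't^\alpha$ for some $b'>0$, and (5.2) gives $0<\|\kappa\|=\|\eta\|\le b'$. If $\alpha>\frac12$, then $L_{1/2}f(n)\sim2b'n^\alpha/(2\alpha-1)$, and (5.4) gives the assertion about $\|\delta\|$.

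It remains to attain $\gamma(\alpha)$. Use Model A with $d_j=j$ and $p_j=bj^{1-2/\alpha}$, again with $b$ small. Put

$$s=(bn)^{\alpha/2},\qquad z(x)=x^{1-2/\alpha},\qquad\Gamma=\int_0^\infty\min(z(x),x)\,dx<\infty .$$

Since $np_j=s\,z(j/s)$,

$$\kappa_n\le\sum_j\min(np_j,j)=(\Gamma+o(1))s^2.\tag{5.7}$$

Fix $x>0$ and let $j=\lceil sx\rceil$. Then $N_j/s\to z(x)$ in probability. By Stirling's formula and (3.2),

$$\frac1s\log\sum_{i\le j}\binom{N_j}i\to z(x)\,h\Big(\min\Big(\frac x{z(x)},\frac12\Big)\Big)=\int_0^{1/2}\frac{\min(pz(x),x)}{p(1-p)}\,dp$$

in probability. The expectation of the left side, integrated over $x>0$, equals $s^{-2}\eta_n\log2$. The substitution $x=p^{\alpha/2}y$ shows that $\int_0^\infty\min(pz(x),x)\,dx=p^\alpha\Gamma$. Fatou's lemma therefore gives

$$\liminf_n\eta_n/s^2\ge\gamma(\alpha)\Gamma .$$

With (5.7) and (4.4), this forces $\|\kappa\|=b^\alpha\Gamma$ and $\|\eta\|=\gamma(\alpha)\|\kappa\|$. ∎

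The last example can be given any time constant $K\in(0,1)$. Take $b$ small enough, add a disjoint interval of length $K$, and allow arbitrary finite subsets of it. This adds the same count to $k_n$ and $\log_2\Delta_n$, and leaves $\kappa_n$ and $\eta_n$ unchanged.

The next example shows why the one-sample discrepancy must be left out when $K>0$.

**EXAMPLE 5.3.** Fix $\alpha\in(0,1)$. Let $F$ be Lebesgue measure on disjoint intervals $I$ and $I'$ of lengths $\frac12$ and $\frac13$, together with atoms elsewhere of masses $p_j=bj^{-1/\alpha}$ summing to $\frac16$. Let $S$ consist of two kinds of sets:

- sets obtained from the left half of $I$ by adding or removing finitely many points of $I$;
- finite sets made up of atoms and points of $I'$.

Let $N(I)$ and $N(I')$ count the observations in the two intervals, and let $M_n$ be the number of distinct atoms observed. Then $k_n=\max(N(I),N(I')+M_n)$ and $EM_n=o(n)$. By the bounded differences inequality, the second entry exceeds the first with exponentially small probability. So $K=\frac12$ and $\kappa_n\to0$.

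Sets of the first kind have limiting discrepancy $\frac14$, and those of the second kind have limiting discrepancy $\frac13$. Thus $D=\frac13$. But $D_n\ge N(I')+\sum_j(N_j-np_j)^+$, so (5.3) gives $ED_n-Dn\ge f(n)/8$. This is of order $n^\alpha$.

## 6. An application to convex sets and lower layers

Steele estimated $K$ for two classes in $R^d$. For the convex Borel sets, a finite set is shattered exactly when it is in convex position, that is, when each of its points is a vertex of its convex hull. For the lower layers, a finite set is shattered exactly when it is an antichain in the coordinatewise order.

In both cases $\Delta_n$ is the number of shattered subsets of the sample. Indeed, a trace corresponds bijectively to the vertex set of its convex hull in the first case, and to its set of maximal points in the second. The events defining the traces are Borel. Theorem 4.2 therefore relates the size of the largest such configuration to the total number of configurations, with no regularity assumption on $F$.

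**COROLLARY 6.1.** *Let the $X_i$ be i.i.d. with any distribution on $R^d$, and let $0<\alpha<1$. Let $\Delta_n$ count the subsets of the sample in convex position, or the antichains, and let $k_n$ be their largest size. Then*

$$Ek_n=Kn+O(n^\alpha)\quad\text{if and only if}\quad E\log_2\Delta_n=Kn+O(n^\alpha).$$

*If $\alpha>\frac12$, these statements are also equivalent to $D_n^*=Kn+O(n^\alpha)$ almost surely, for the convex sets or the lower layers respectively. The same equivalences hold with $o$ in place of $O$.*
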